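\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hl}{\widehat\lambda}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\ Counting Process Based Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of asymptotic normality for the semiparametric estimator of the central subspace that Sun, Zhu, Wang and Zeng introduced for censored data. The estimating function is expanded at one parameter value at a time by means of first and second moments. Interpolation by a cubic polynomial then makes the expansion uniform. The proof needs neither uniform convergence of the hazard estimator nor convergence of its derivatives, and it uses no empirical process theory. The original theorem is false as printed, so we prove a corrected statement with the same estimator and the same limit. The correction consists of a predictability condition and a product rate condition, and two examples show that neither can be omitted. We also impose explicit regularity conditions and, for three or more indices, a further bandwidth condition. These are not claimed to be necessary.
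\end{abstract}

\noindent{\bf Keywords:} Sufficient Dimension Reduction; Censored Data; Kernel Smoothing; Asymptotic Linearity; Polynomial Interpolation.

\section{Introduction}

Sufficient dimension reduction describes the dependence of a failure time $T$ on a covariate $X\in\RR^p$ through a few linear combinations of $X$. In terms of the conditional hazard, the model is
\begin{equation}\label{eq:model}
\lambda(u\mid X)=\lambda(u,B_0^\T X),
\end{equation}
where $B_0$ is a $p\times d$ matrix, $d<p$, and the function $\lambda$ is unspecified. The target is the column space of $B_0$.

For censored outcomes, estimators have been built from inverse regression \citep{lwc}, from local smoothing of the hazard \citep{xzx}, and from counting processes \citep{szwz,hc,zml}. The estimating equations of \citet{szwz}, henceforth SZWZ, are survival analogues of those of \citet{mz}. The main theorem of SZWZ asserts that their solution is asymptotically normal at the rate $n^{1/2}$. All our comparisons are with the arXiv version, where this is Theorem~4.6.

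The difficulty is that the smoother changes with the trial matrix $B$, and the estimating function must be linearized uniformly in $B$. SZWZ approach this through uniform rates for the hazard estimator and its gradient. Their argument for the first rate appeals to \citet{ms}, and the calculation for the second is omitted. The preprint of \citet{zml}, which treats a related efficient estimator, starts from six uniform rates, three of them for derivatives, and needs the density of the index to be bounded below.

In this paper, we replace that machinery by three observations. First, the smoothing weights and their derivatives obey crude bounds for every sample. This follows from the covering argument of \citet{dw} and \citet{sps}; see also \citet{dk}. Second, given the trial indices and the risk set, the weights are constants and the residuals are independent and centered. Mean square consistency of the hazard estimator therefore controls its contribution, apart from a diagonal term. Such conditioning is familiar from \citet{rob} and \citet{shp}, and \citet{xu} use it in a single-index model. Last, on the $n^{-1/2}$ scale the estimating function is nearly a cubic polynomial, and for cubics pointwise convergence implies locally uniform convergence. This step removes the need for uniform rates. It plays the part that convexity plays in \citet{ag} and \citet{pol}.

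The statement of SZWZ cannot be proved as it stands, because Section~\ref{sec:ex} gives counterexamples to it. One missing hypothesis is a product rate condition of the type used by \citet{dml} and, in continuous time, by \citet{ying}. Remark~\ref{rem:compare} lists every difference between their statement and ours. The proofs are in the Appendix and use no result of SZWZ.

\section{Estimating Equations}

Let the censoring time $C$ be independent of $T$ given $X$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Put $N(u)=I(Y\le u,\delta=1)$ and $Y(u)=I(Y\ge u)$ for $u$ in a finite interval $[0,\tau]$. The upper $d\times d$ block of $B$ is fixed at the identity, and the other entries form a vector $\beta\in\RR^q$, $q=d(p-d)$, with true value $\beta_0$. We write $Z=B^\T X$ for the trial index. A superscript $0$ marks a quantity evaluated at $\beta_0$, so that $Z^0=B_0^\T X$.

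Fix a vector-valued function $\alpha(u,X)$; matrix-valued choices are vectorized. Define
\[
\alpha^*_\beta(u,z)=E\{\alpha(u,X)\mid Y(u)=1,\ Z=z\},
\]
and let $a_i(u,\beta)=\widehat\alpha^*(u,Z_i)$ be the fitted value for subject $i$ from some estimator $\widehat\alpha^*$, which may be refitted at each $\beta$.

The letter $K$ denotes both a univariate kernel and its $d$-fold product, and $K_b(s)=K(s/b)/b$. For bandwidths $h,b\le1$, set
\[
K_{ij}=K\{(Z_j-Z_i)/h\},\quad D_i=\sum_{j=1}^nY_j(u)K_{ij},\quad
w_{ij}=\frac{Y_i(u)K_{ij}}{D_i},\quad \xi_j=\delta_jK_b(Y_j-u),
\]
with $w_{ij}=0$ when $Y_i(u)=0$. Suppressing the arguments $u$ and $\beta$, let
\[
\hl_i=\sum_{j=1}^n w_{ij}\xi_j,\qquad
\lambda_i=Y_i(u)\lambda(u,Z_i),\qquad
e_i=Y_i(u)\{\alpha(u,X_i)-\alpha^*_\beta(u,Z_i)\}.
\]
Thus $\hl_i$ is $Y_i(u)$ times the kernel hazard estimator of SZWZ at $(u,Z_i)$. Their estimating function is
\begin{equation}\label{eq:psi}
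\psi_n(\beta)=\frac1n\sum_{i=1}^n\int_0^\tau\{\alpha(u,X_i)-a_i(u,\beta)\}\,(dN_i-\hl_i\,du).
\end{equation}

There may be more equations than parameters, so $\beta$ is estimated by minimizing the Euclidean norm $|\psi_n|$. Like the proof of SZWZ, ours concerns $n^{-1/2}$-neighborhoods of $\beta_0$. We call $\widehat\beta$ a \emph{local solution} if $\widehat\beta-\beta_0=O_p(n^{-1/2})$ and, for every $R$,
\[
|\psi_n(\widehat\beta)|\le\inf_{|t|\le R}|\psi_n(\beta_0+n^{-1/2}t)|+o_p(n^{-1/2}).
\]
Every root-$n$ consistent sequence of roots, or of global minimizers, is a local solution.

Let $dM_i=dN_i-\lambda_i^0\,du$, and take the filtration generated by all covariates and by the failures and censorings observed up to time $u$. We use one standard fact \citep[Chapters 1 and 2]{fh}: for bounded predictable $H_i$, the sum $\sum_i\int_0^\tau H_i\,dM_i$ has mean zero and
\begin{equation}\label{eq:iso}
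E\Big|\sum_i\int_0^\tau H_i\,dM_i\Big|^2=\sum_iE\int_0^\tau|H_i|^2\lambda_i^0\,du .
\end{equation}
The limit law involves
\[
A_i=\int_0^\tau e_i^0\,dM_i,\qquad \Sigma_A=\cov(A_1),\qquad
G=-E\int_0^\tau e_1^0\,\frac{\partial\lambda_1}{\partial\beta^\T}\Big|_{\beta_0}du .
\]
SZWZ define $G$ as the expected derivative of the summand in \eqref{eq:psi} with the true nuisance functions inserted. The two definitions agree, since the derivative of $\alpha^*$ is integrated against $dM$ and contributes mean zero.

\section{Asymptotic Normality}

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on the model, the kernel and, where one has been fixed, the local parameter $t$.

\begin{assumption}\label{a:1}
The variables $X$ and $\alpha(u,X)$ are bounded, and $G$ has rank $q$. For $\beta$ in a bounded neighborhood of $\beta_0$ and all $u\le\tau$,
\[
\pr(Y>\tau\mid Z)\gtrsim1,\qquad |\alpha^*_\beta(u,Z)-\alpha^*_{\beta_0}(u,Z^0)|\lesssim|\beta-\beta_0| .
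\]
\end{assumption}

\begin{assumption}\label{a:2}
Denote by $f(s,z)$ and $S(s,z)$ the density and survival function of $T$ given $Z^0=z$, and put $S_c(s,X)=\pr(C\ge s\mid X)$. The density of $Z^0$ and the functions $f$, $S$ and $E\{S_c(s,X)\mid Z^0=z\}$ are bounded, together with their derivatives up to order two, for $s\ge0$ and $z\in\RR^d$. Also $\inf_zS(\tau,z)>0$.
\end{assumption}

\begin{assumption}\label{a:3}
The univariate kernel is a symmetric probability density with finite variance, is nonincreasing on $[0,\infty)$, and has continuous derivatives satisfying $|K^{(k)}|\lesssim K^{23/24}$ for $k\le4$. The bandwidths satisfy $h,b\to0$ and $nbh^{d+2}\to\infty$.
\end{assumption}

The Gaussian kernel, which SZWZ use, satisfies Assumption~\ref{a:3}. Our first lemma is deterministic. In it, $\partial^k$ is any partial derivative of order $k$ in $\beta$.

\begin{lemma}\label{l:1}
Under Assumptions \ref{a:1} and \ref{a:3}, for every sample, every $j$, every $u\le\tau$ and every $\beta$ near $\beta_0$,
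\[
\sum_iw_{ii}\lesssim h^{-d},\qquad \sum_i|\partial^kw_{ij}|\lesssim(n^{1/24}/h)^k\quad(k=0,\dots,4).
\]
\end{lemma}

The other two lemmas concern a single nonrandom value of $\beta$. Put
\[
\rho_n=h^2+b+(nbh^d)^{-1/2},\qquad \omega=\omega(u)=\int_0^\infty K_b(s-u)\,ds .
\]
The factor $\omega\in[0,1]$ accounts for the kernel mass lost to negative times, and $\int_0^\tau(1-\omega)\,du\le b\int_0^\infty vK(v)\,dv\lesssim b$.

\begin{lemma}\label{l:2}
Fix $t\in\RR^q$ and let $\beta=\beta_0+n^{-1/2}t$. Under Assumptions \ref{a:1}--\ref{a:3}, for large $n$ and every $u\le\tau$,
\[
E|\hl_1-\omega\lambda_1|+E(\hl_1-\omega\lambda_1)^2\lesssim\rho_n .
\]
\end{lemma}

\begin{lemma}\label{l:3}
In the setting of Lemma \ref{l:2},
\[
E\Big|n^{-1/2}\sum_ie_i(\hl_i-\lambda_i)\Big|\lesssim\{E(\hl_1-\lambda_1)^2\}^{1/2}+(nh^{2d})^{-1/2}.
\]
\end{lemma}

As in SZWZ, the estimator $\widehat\alpha^*$ is left general and its accuracy is a hypothesis.

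\begin{assumption}\label{a:4}
There are $\kappa\in[0,1/2)$ and a bounded nonrandom function $\dot a$ such that, for every $R$, uniformly in $i\le n$, $u\le\tau$ and $|\beta-\beta_0|\le Rn^{-1/2}$,
\[
a_i(u,\beta_0)=\alpha^*_{\beta_0}(u,Z_i^0)+O_p(n^{-1/2+\kappa}),\qquad
\partial a_i(u,\beta)/\partial\beta^\T=\dot a(u,X_i)+o_p(1).
\]
\end{assumption}

\begin{assumption}\label{a:5}
(i) The processes $a_i(u,\beta_0)$ are predictable. (ii) $n^\kappa\rho_n\to0$. (iii) $nh^{2d}\to\infty$.
\end{assumption}

Part (i) holds whenever $\widehat\alpha^*(u,\cdot)$ is computed from the covariates and the risk set at time $u$, as is the kernel regression used by SZWZ. Part (ii) says that the product of the two nuisance rates is $o(n^{-1/2})$. For $d=1$, $h=n^{-1/5}$ and $b=n^{-4/15}$ it allows $\kappa<4/15$, and for $d=2$, $h=n^{-1/6}$ and $b=n^{-2/9}$ it allows $\kappa<2/9$. Both ranges include the usual regression rate $n^{-2/(d+4)}$. Part (iii) follows from Assumption~\ref{a:3} if $d\le2$. For any $d$, it follows from (ii) if $n^{-1/2+\kappa}\gtrsim(nh^d)^{-1/2}$, that is, if the rate assumed for $\widehat\alpha^*$ is no faster than that of a kernel smoother with bandwidth $h$.

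\begin{theorem}[Asymptotic Normality]\label{thm}
Under Assumptions \ref{a:1}--\ref{a:5}, there is a local solution that is a local minimizer of $|\psi_n|$ with probability tending to one. Every local solution satisfies
\[
n^{1/2}(\widehat\beta-\beta_0)=-(G^\T G)^{-1}G^\T n^{-1/2}\sum_{i=1}^nA_i+o_p(1)\xrightarrow{d}\cN(0,\Sigma),
\]
where $\Sigma=(G^\T G)^{-1}G^\T\Sigma_AG(G^\T G)^{-1}$.
\end{theorem}

\begin{remark}\label{rem:compare}
The conclusion is that of SZWZ, whose formula for $\Sigma$ has $G$ and $G^\T$ interchanged. Assumption~\ref{a:2} and the bandwidth conditions in Assumption~\ref{a:3} are also theirs. Assumption~\ref{a:4} follows from their condition on $\widehat\alpha^*$ when $\partial\alpha^*/\partial z$ is bounded and uniformly continuous, and it asks for no rate for the derivative. The remaining differences are as follows.

Assumption~\ref{a:1} and the shape conditions on $K$ go beyond their stated hypotheses, which ask only for $\pr(Y>\tau\mid X)>0$ and a symmetric kernel with finite second moment. Their proof also relies on conditions of this kind: it inverts $G^\T G$, takes moments of $\alpha$ and $X$, divides by the at-risk probability, and differentiates $\alpha^*$ and $K$. Our versions do, however, exclude unbounded covariates, signed kernels and the Epanechnikov kernel. Assumption~\ref{a:5} is absent from SZWZ. The next section shows that (i) and (ii) cannot be dropped. We make no such claim for (iii).
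\end{remark}

\section{Counterexamples}\label{sec:ex}

Let $X=(U,V)^\T$ have density proportional to $(1-|x|^2)_+^3$, and take $B=(1,\beta)^\T$ with $\beta_0=0$. Given $X$, let $T$ be exponential with rate $\lambda(U)=2+\sin U$. Let $C$ be an independent standard exponential variable. Choose $\tau=1$, $\alpha(u,X)=V$, the Gaussian kernel and $h=b=n^{-1/5}$.

By symmetry $\alpha^*_{\beta_0}=0$, and $G=-E\{V^2\cos U\min(Y,1)\}<0$. Rotational symmetry gives $E(V\mid Z)=\beta Z/(1+\beta^2)$. Conditioning also on $Y(u)=1$ reweights this conditional law by $\exp\{-u\lambda(Z-\beta V)\}$, which given $Z$ is constant up to a factor $1+O(|\beta|)$. Hence $|\alpha^*_\beta|\lesssim|\beta|$. The density of $U$ is proportional to $(1-z^2)_+^{7/2}$, so Assumptions \ref{a:1}--\ref{a:5} all hold with $\widehat\alpha^*=0$ and $\kappa=0$. We now perturb $\widehat\alpha^*$ in two ways, each satisfying all the hypotheses of SZWZ.

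\begin{example}\label{ex:1}
Let $\widehat\alpha^*(u,z)=n^{-1/2}I(u\in\{Y_1,\dots,Y_n\})$. Then $\kappa=0$, and only Assumption~\ref{a:5}(i) fails. The perturbation subtracts from $n^{1/2}\psi_n$ the quantity $n^{-1}\sum_iN_i(\tau)$, which converges to $\gamma=EN(\tau)>0$.
\end{example}

\begin{example}\label{ex:2}
Let $\widehat\alpha^*(u,z)=n^{-1/2}b^{-1}I(u\le b)$. Then $\kappa=1/5$, and only Assumption~\ref{a:5}(ii) fails, with $n^\kappa\rho_n\to1$. At $\beta=n^{-1/2}t$, Lemma~\ref{l:2} shows that the perturbation subtracts
\[
\frac1{nb}\sum_i\Big\{N_i(b)-\int_0^b\hl_i\,du\Big\}
=\frac1{nb}\sum_i\Big\{N_i(b)-\int_0^b\omega\lambda_i\,du\Big\}+O_p(\rho_n).
\]
The first term on the right has variance $O\{(nb)^{-1}\}$, and its mean tends to
\[
\gamma=E\{\lambda(U)\}\int_0^1\!\int_v^\infty K(s)\,ds\,dv>0.
\]
\end{example}

In both examples, the pointwise expansion \eqref{eq:point} of the Appendix holds with $W_n-\gamma$ in place of $W_n$. Steps 3 and 4 of the proof do not use Assumption~\ref{a:5}, so every local solution has $n^{1/2}\widehat\beta\to\cN(\gamma/G,\Sigma)$ in distribution. In particular, no sequence of roots or global minimizers has the centered limit asserted by SZWZ. Their terms $\mathrm I_3$ and $\mathrm I_2$, which they treat as $o_p(n^{-1/2})$, have exact order $n^{-1/2}$ in Examples~\ref{ex:1} and~\ref{ex:2}, respectively.

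\section{Discussion}

The proof separates probability from uniformity. All moments are computed at one parameter value, and the derivatives of the hazard estimator enter only through bounds that are allowed to diverge. This is why no trimming and no lower bound on the density of the index are needed for that estimator. The interpolation step uses the bandwidth conditions only through $nh^3\to\infty$.

Three matters are outside our result, as they are outside the proof of SZWZ: consistency of a global minimizer, the verification of Assumption~\ref{a:4} for a particular smoother, and the effect of estimating $\alpha$ itself.

\appendix
\section{Proofs of asymptotic results}

\subsection{Proof of Lemma \ref{l:1}}

Monotonicity and finite variance give $K(v)\lesssim(1+|v|)^{-3}$ for the univariate kernel. The product kernel and its partial derivatives up to order four are therefore
\[
\lesssim K(v)^{23/24}\lesssim\bar K(v):=\prod_{l=1}^d(1+|v_l|)^{-23/8}.
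\]
A bounded shift of $v$ changes $\bar K(v)$ by a bounded factor, and $\int(1+|v|)\bar K(v)\,dv<\infty$.

Let $\mu$ be any finite measure on a fixed bounded subset of $\RR^d$, and let $m(z)=\int K\{(y-z)/h\}\,\mu(dy)$. We claim that, uniformly in $\mu$ and $y$,
\begin{equation}\label{eq:cover}
\int\frac{\mu(dz)}{m(z)}\lesssim h^{-d},\qquad
\int\frac{K\{(y-z)/h\}}{m(z)}\,\mu(dz)\lesssim1 .
\end{equation}
Choose $c>0$ with $K\ge c$ on $[-c,c]^d$, and partition $\RR^d$ into cubes $Q$ of side $ch$. On $Q$ we have $m\ge c\mu(Q)$, so $\int_Qd\mu/m\le1/c$. The claim follows because $O(h^{-d})$ cubes carry mass and $\sum_Q\sup_{z\in Q}K\{(y-z)/h\}\lesssim\int\bar K$.

Take $\mu$ to have a unit mass at $Z_i$ for each subject at risk. Then $m(Z_i)=D_i$, and \eqref{eq:cover} gives $\sum_iw_{ii}\lesssim h^{-d}$ and $\sum_iw_{ij}\lesssim1$.

Put $L=n^{1/24}/h$. The difference $Z_j-Z_i$ is affine in $\beta$ with bounded coefficients, and $x^{23/24}\le n^{1/24}(x+1/n)$ for $x\ge0$. Hence $|\partial^kK_{ij}|\lesssim L^k(K_{ij}+1/n)$. If subject $i$ is at risk, then $D_i\ge K(0)$, and summing over $j$ gives $|\partial^kD_i|\lesssim L^kD_i$. By the quotient rule, $|\partial^kw_{ij}|\lesssim L^k(w_{ij}+1/n)$. Now sum over $i$. \qed

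\subsection{Proof of Lemma \ref{l:2}}

Since $f$ is bounded and $\xi\lesssim1/b$,
\begin{equation}\label{eq:xi}
E(\xi\mid X)\lesssim1,\qquad E(\xi^2\mid X)\lesssim1/b .
\end{equation}
By Assumption~\ref{a:1}, the same bounds hold given $Z$ and $Y(u)=1$. Let $\mu(dz)=\pr\{Z\in dz,\,Y(u)=1\}$ and
\[
k_z=K\{(Z-z)/h\},\qquad m(z)=E\{k_zY(u)\},\qquad r(z)=E(k_z\xi)/m(z).
\]
Assumption~\ref{a:1} gives $Ek_z\lesssim m(z)$, so $r$ is bounded.

\medskip\noindent\emph{Variance.}
Condition on $Y_1(u)=1$ and $Z_1=z$, and put $\nu=ED_1=K(0)+(n-1)m(z)\ge nm(z)$. Then
\[
\hl_1-r(z)=D_1^{-1}\sum_j\zeta_j,\qquad \zeta_j=K_{1j}\{\xi_j-r(z)Y_j(u)\}.
\]
The $\zeta_j$ are independent, and they are centered for $j\ge2$. By \eqref{eq:xi}, $\sum_jE|\zeta_j|\lesssim\nu$ and $\sum_jE\zeta_j^2\lesssim\nu/b$. The event $D_1\ge\nu/2$ therefore contributes $O\{(b\nu)^{-1}\}$ to the mean square of $\hl_1-r(z)$.

For the complementary event we use Chernoff's bound: a sum $D$ of independent variables in $[0,a]$ satisfies $\pr(D\le x)\le\exp[\{x-(1-e^{-1})ED\}/a]$. Deleting the terms $j$ and $l$ from $D_1$ leaves a sum $D^{jl}\le D_1$ that is independent of $(\zeta_j,\zeta_l)$ and has mean at least $\nu-2K(0)$. As $D_1\ge K(0)$, the event $D_1<\nu/2$ contributes at most a constant times
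\[
\sum_{j,l}E|\zeta_j\zeta_l|\,\pr(D^{jl}<\nu/2)\lesssim(\nu/b+\nu^2)e^{-\nu/\{8K(0)\}}\lesssim(b\nu)^{-1}.
\]
Integrating against $\mu$ and using \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:var}
E\{\hl_1-Y_1(u)r(Z_1)\}^2\lesssim(nbh^d)^{-1}.
\end{equation}

\noindent\emph{Bias.}
Because $E\{Y(u)\mid X\}\lambda(u,Z^0)=f(u,Z^0)S_c(u,X)$, we have
\begin{equation}\label{eq:split}
m(z)\{r(z)-\omega\lambda(u,z)\}=E(k_z\eta)+\omega J(z),
\end{equation}
where
\begin{align*}
\eta&=\int_0^\infty K_b(s-u)\{f(s,Z^0)S_c(s,X)-f(u,Z^0)S_c(u,X)\}\,ds,\\
J(z)&=E\big[k_zY(u)\{\lambda(u,Z^0)-\lambda(u,z)\}\big].
\end{align*}
Since $S_c$ is monotone in time, $E|S_c(s,X)-S_c(u,X)|=|ES_c(s,X)-ES_c(u,X)|\lesssim|s-u|$. Hence $E|\eta|\lesssim b$.

By Assumption~\ref{a:2}, $\lambda=f/S$ has two bounded derivatives for $u\le\tau$, and the measure $\pr\{Z^0\in dz,\,Y(u)=1\}$ has a bounded Lipschitz density $g$. With $k_z^0$ in place of $k_z$, the quantity $J(z)$ becomes
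\[
h^d\int K(v)g(z+hv)\{\lambda(u,z+hv)-\lambda(u,z)\}\,dv=O(h^{d+2}),
\]
as the linear term vanishes by symmetry. Since $|Z-Z^0|\lesssim n^{-1/2}\lesssim h$, this replacement changes $J(z)$ by at most a constant times
\[
n^{-1/2}h^{-1}E\big[\bar K\{(Z^0-z)/h\}\,|Z^0-z|\big]\lesssim n^{-1/2}h^d .
\]
Divide \eqref{eq:split} by $m(z)$ and apply both parts of \eqref{eq:cover} to get
\[
\int|r(z)-\omega\lambda(u,z)|\,\mu(dz)\lesssim b+h^2+n^{-1/2}\le\rho_n .
\]
The integrand is bounded, so its square obeys the same bound. Together with \eqref{eq:var} and $\rho_n\to0$, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:3}}

Let $\cH=\sigma\{Z_i,Y_i(u):i\le n\}$. Given $\cH$, the subjects are independent, $w_{ij}$ and $\lambda_i$ are constants, and the $e_i$ are bounded and centered. With $\widetilde\xi_j=\xi_j-E(\xi_j\mid\cH)$,
\[
\sum_ie_i(\hl_i-\lambda_i)=\sum_ie_iE(\hl_i-\lambda_i\mid\cH)+\sum_{i\ne j}w_{ij}e_i\widetilde\xi_j+\sum_iw_{ii}e_i\widetilde\xi_i .
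\]
The first sum has conditional second moment $\lesssim\sum_i\{E(\hl_i-\lambda_i\mid\cH)\}^2$. In the second sum, the term $(i,j)$ is conditionally orthogonal to every other term except $(j,i)$. Its conditional second moment is therefore
\[
\lesssim\sum_{i,j}w_{ij}^2E(\widetilde\xi_j^{\,2}\mid\cH)=\sum_i\var(\hl_i\mid\cH).
\]
These two sums together thus have second moment $\lesssim nE(\hl_1-\lambda_1)^2$. The third sum involves only subjects at risk, so by \eqref{eq:xi} and Lemma~\ref{l:1} its expected norm is $\lesssim E\sum_iw_{ii}\lesssim h^{-d}$. \qed

\subsection{Proof of Theorem \ref{thm}}

Put
\[
W_n=n^{-1/2}\sum_iA_i,\qquad F_n(t)=n^{1/2}\psi_n(\beta_0+n^{-1/2}t)-W_n-Gt .
\]
Steps 1--3 show that, for every $R$,
\begin{equation}\label{eq:unif}
\sup_{|t|\le R}|F_n(t)|=o_p(1).
\end{equation}

\noindent\emph{Step 1: reduction to affine fitted values.}
Since $\int_0^\tau\xi_j\,du\le1$, Lemma~\ref{l:1} gives, for every sample,
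\begin{equation}\label{eq:mass}
\frac1n\sum_i\int_0^\tau|\partial^k\hl_i|\,du\lesssim(n^{1/24}/h)^k\qquad(k=0,\dots,4).
\end{equation}
By Assumption~\ref{a:4}, $a_i(u,\beta)$ differs from $a_i(u,\beta_0)+\dot a(u,X_i)(\beta-\beta_0)$ by $o_p(n^{-1/2})$, uniformly in $i$, $u$ and $|t|\le R$. By \eqref{eq:mass} with $k=0$, substituting this affine function changes $F_n$ by $o_p(1)$ uniformly. We make the substitution in Steps 2 and 3.

\medskip\noindent\emph{Step 2: one value of $t$.}
Fix $t$, let $\beta=\beta_0+n^{-1/2}t$, and put $\Delta_i=a_i(u,\beta)-\alpha^*_\beta(u,Z_i)$. These processes are predictable, and $\sup_{i,u}|\Delta_i|=O_p(n^{-1/2+\kappa})$ by Assumptions~\ref{a:1} and~\ref{a:4}. We have $n^{1/2}\psi_n(\beta)=\mathrm I-\mathrm{II}-\mathrm{III}+\mathrm{IV}$, where
\begin{align*}
\mathrm I&=n^{-1/2}\sum_i\int_0^\tau e_i\,(dN_i-\lambda_i\,du),&
\mathrm{II}&=n^{-1/2}\sum_i\int_0^\tau e_i(\hl_i-\lambda_i)\,du,\\
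\mathrm{III}&=n^{-1/2}\sum_i\int_0^\tau\Delta_i\,dM_i,&
\mathrm{IV}&=n^{-1/2}\sum_i\int_0^\tau\Delta_i(\hl_i-\lambda_i^0)\,du .
\end{align*}
Both $e_i-e_i^0$ and $\lambda_i-\lambda_i^0$ are uniformly $O(n^{-1/2})$. So $\mathrm I-W_n$ is a sum of $n$ independent terms of size $O(1/n)$, and its variance tends to zero. Its mean is
\[
n^{1/2}E\int_0^\tau e_1(\lambda_1^0-\lambda_1)\,du=Gt+O(n^{-1/2}).
\]
By Lemmas~\ref{l:2} and~\ref{l:3} and Assumption~\ref{a:5}(iii),
\[
E|\mathrm{II}|\lesssim\rho_n^{1/2}+b+(nh^{2d})^{-1/2}\to0 .
\]
For any $\varepsilon>0$, replacing $\Delta_i$ by $\Delta_iI(|\Delta_i|\le\varepsilon)$ leaves $\mathrm{III}$ unchanged with probability tending to one. By \eqref{eq:iso}, the modified sum has second moment $\lesssim\varepsilon^2$. Hence $\mathrm{III}=o_p(1)$. Finally, Lemma~\ref{l:2} gives $E\int_0^\tau|\hl_1-\lambda_1^0|\,du\lesssim\rho_n$, so $\mathrm{IV}=O_p(n^\kappa\rho_n)=o_p(1)$. Therefore
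\begin{equation}\label{eq:point}
n^{1/2}\psi_n(\beta_0+n^{-1/2}t)=W_n+Gt+o_p(1)\quad\text{for each fixed }t .
\end{equation}

\noindent\emph{Step 3: interpolation.}
We may take $R\ge3q^{1/2}$. The factor $\alpha-a_i$ in \eqref{eq:psi} is affine in $\beta$, with coefficients that are $O_p(1)$ uniformly in $i$ and $u$. By \eqref{eq:mass}, the fourth derivatives of $F_n$ are, uniformly on $|t|\le R$,
\[
O_p\{n^{1/2}n^{-2}(n^{1/24}/h)^4\}=O_p\{(nh^3)^{-4/3}\}=o_p(1),
\]
because $nh^3\ge nbh^{d+2}\to\infty$. So $F_n$ is uniformly within $o_p(1)$ of its cubic Taylor polynomial $P_n$ at the origin. By \eqref{eq:point}, $P_n(t)=o_p(1)$ at each point of the finite grid $\{0,1,2,3\}^q$. The coefficients of a cubic are fixed linear combinations of its values on this grid. They are therefore $o_p(1)$, and \eqref{eq:unif} follows.

\medskip\noindent\emph{Step 4: minimization.}
This is the usual least squares argument, as in \citet{pp}. Let $t_n=-(G^\T G)^{-1}G^\T W_n$. By the central limit theorem, $W_n=O_p(1)$ and $t_n\to\cN(0,\Sigma)$ in distribution. For all $t$,
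\begin{equation}\label{eq:pyth}
|W_n+Gt|^2=|W_n+Gt_n|^2+|G(t-t_n)|^2 .
\end{equation}
Let $\widehat\beta=\beta_0+n^{-1/2}\widehat t$ be a local solution. Both $\widehat t$ and $t_n$ are $O_p(1)$, so \eqref{eq:unif} gives $|W_n+G\widehat t\,|\le|W_n+Gt_n|+o_p(1)$. Since $G$ has rank $q$, \eqref{eq:pyth} yields $\widehat t=t_n+o_p(1)$.

For existence, let $\widehat t$ minimize the continuous function $|\psi_n(\beta_0+n^{-1/2}t)|$ over $|t-t_n|\le1$. The same argument gives $\widehat t=t_n+o_p(1)$, so this minimizer is interior with probability tending to one. By \eqref{eq:unif} and \eqref{eq:pyth}, it defines a local solution. \qed

\end{document}
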